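# The Lomonosov–Polesskii Bound for Independent Random Capacities, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Give the edges of an $n$-vertex graph independent nonnegative random capacities, and say that a cut *fails* if its capacity is below a threshold $k$. Suppose that each fixed cut fails with probability at most $p$. For $0/1$ capacities and $k=1$, a classical theorem of Lomonosov and Polesskii implies that some cut fails with probability at most $n^2p$. We prove this bound for arbitrary distributions and arbitrary $k$, up to a factor polylogarithmic in $1/p$, whenever $p\le n^{-2-\eta}$ for a fixed $\eta>0$. The threshold $k$ is not relaxed, and the exponent $2$ is optimal. The bound cannot be proved by summing over cuts, since $\Omega(n^3)$ cuts may each fail with probability exactly $p$.

The proof starts from a probabilistic form of the weight truncation used for connectivity interdiction. Its main ingredient is a description of near-minimum cuts by local pieces, which lets us charge failures to pairs of independent rare events.

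## 1 Introduction

We study the minimum cut of a graph with random capacities. We are given an undirected multigraph $G=(V,E)$ with $n\ge2$ vertices and $m$ edges, a threshold $k>0$, and independent nonnegative real random variables $(X_e)_{e\in E}$. For disjoint vertex sets $A,B$, let $E(A,B)$ be the set of edges between them, and let $\delta(S)=E(S,V\setminus S)$. A *cut* is a set $\delta(S)$ with $\emptyset\ne S\subsetneq V$. A cut $C$ *fails* if $X(C)=\sum_{e\in C}X_e<k$. We write $\lambda(X)$ for the minimum of $X(C)$ over all cuts.

This is the random counterpart of *connectivity interdiction* [Zen14], where an adversary deletes edges within a budget to make the minimum cut small. Huang, Obscura Acosta and Yingchareonthawornchai [HOY26] showed that the adversary needs to examine only $O(n^4)$ cuts, namely the near-minimum cuts under suitably truncated weights. When the damage is random, the corresponding question is the following.

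> If each fixed cut fails with probability at most $p$, how likely is it that some cut fails?

Two classical results give partial answers.

- For $0/1$ capacities and $k=1$, failure means disconnection. Lomonosov and Polesskii [LP72] showed that the cycle is the worst case, which gives the bound $n^2p$. Karger [Kar99a] obtained $O(n^2p)$ for $p\le n^{-2-\eta}$ by counting cuts, and extended his argument to $k$-edge-connectivity for constant $k$.
- Karger's sampling theorem [Kar99b] allows large thresholds. It goes through Chernoff bounds, so it needs each edge to be small compared with the expected cut capacities, and it does not use the true failure probabilities of the cuts.

To our knowledge, no bound with exponent $2$ was known for general capacities.

### 1.1 Our Results and Techniques

We show that the exponent $2$ is correct for all distributions and all thresholds.

**Theorem 1 (Main).** *For every $\eta>0$ there is a constant $K$ with the following property. Let the capacities be independent and nonnegative, and let $0<p\le n^{-2-\eta}$. If $\Pr[X(C)<k]\le p$ for every cut $C$, then*
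$$\Pr[\lambda(X)<k]\ \le\ K\,n^2p\,\ln^K(1/p).$$

The constant does not depend on $m$, on $k$, or on the distributions. Taking $p=n^{-2-\eta}$ gives a sampling theorem that loses nothing in the capacity.

**Corollary 1.** *Fix $\eta>0$, and let the capacities be independent and nonnegative. If each fixed cut has capacity at least $k$ with probability at least $1-n^{-2-\eta}$, then $\lambda(X)\ge k$ with probability at least $1-n^{-\eta+o(1)}$.*

The theorem also has a deterministic consequence for interdiction. Given positive integer weights $w$ and costs $c$, call $F\subseteq E$ an *attack on* the cut $C$ if $w(C\setminus F)<k$. An *attack* is an attack on some cut.

**Corollary 2.** *Let $b\ge1$ be the minimum cost of an attack, and let $N$ be the number of attacks of cost $b$. Let $N^*$ be the largest number of them that are attacks on one common cut. Then $N=O\big(n^2(b\log(m+1))^{K'}N^*\big)$ for an absolute constant $K'$.*

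The first example below shows that the exponent is optimal. The second shows where the difficulty lies.

*Example 1.* On a cycle, let each capacity be $0$ with probability $\sqrt p$ and $k$ otherwise. Each cut fails with probability at most $p$. For $p\le n^{-2}$, some cut fails with probability at least $\binom n2p(1-\sqrt p)^{n-2}=\Omega(n^2p)$. Thus Theorem 1 is tight up to its logarithmic factor, and at $p=n^{-2}$ failure has constant probability.

*Example 2.* Join two vertices by three internally disjoint paths of $\ell$ edges each. Give the first two paths the capacities of Example 1, and give every edge of the third path capacity $0.6k$. A cut meets the three paths with the same parity, so it either contains two random edges or cannot fail. Hence every cut fails with probability at most $p$. However, $\ell^3$ cuts fail with probability exactly $p$. At $p=n^{-2.5}$ the expected number of failing cuts tends to infinity, although with high probability there is none.

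We do not know whether the logarithmic factor in Theorem 1 can be removed. It is $n^{o(1)}$ as long as $p\ge\exp(-n^{o(1)})$.

**Our Proof Method.** In Example 2, a failure should be charged to its two rare edges, and its position on the third path should be ignored. We find a substitute for the three paths in an arbitrary graph.

We build a hierarchy of vertex sets and assign to each relevant cut a collection of disjoint *minimal sites*. Roughly, these are the places where the cut makes a real choice. Up to logarithmic factors, only $n^2$ cuts have at most two minimal sites, and we sum over these directly.

A site can have capacity well below $k/2$ only through a local event of probability $O(\sqrt p)$. There are about $n$ such events, so two disjoint sites both do this with probability about $n^2p$.

One case remains: three minimal sites, of which one has small capacity and the other two have capacity near $k/2$. Here approximate arguments are not enough. We show that the two large sites move along chains of nested sets, and we treat two chains by an exact argument.

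**Soft truncation.** The hierarchy is built from the following deterministic weights.

**Definition 1.** *For $e\in E$, let $\psi(e)=\ln\mathbb E[p^{X_e/k}]\,/\,\ln(2p)$.*

These weights adapt the truncation $\min\{w(e),\tau c(e)\}$ of [HOY26]. Indeed, suppose that $X_e$ is $0$ with probability $\exp(-\beta c(e))$ and $w(e)$ otherwise. Then $-\ln\mathbb E\exp(-\theta X_e)$ is within $\ln2$ of $\min\{\theta w(e),\beta c(e)\}$. The truncation alone gives only the exponent $4$; see Remark 1.

**Other Related Work.** Cong and Tian [CT26] explain the truncation by Lagrangian duality and reduce the number of candidate cuts for interdiction to $O(n^3)$. Aissi, Mahjoub and Ravi [AMR17] prove an $O(n^3)$ bound on the number of optimal cuts under one budget constraint. For recent algorithms that estimate the probability of disconnection, see [CLP25, Zhe26].

Several of our tools have earlier sources. The use of tree packings follows Karger [Kar00], and Lemma 3(ii) is Dudley's sampling argument [Dud78]. The hierarchy is inspired by unbreakable decompositions [CLP+19]. The adjacency graph in Section 3 and the monotonicity in Section 5 are related to the treatment of pairs of tree paths by Mukhopadhyay and Nanongkai [MN20].

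### 1.2 Organization

Section 2 reduces the problem to near-minimum cuts under $\psi$. Section 3 builds the hierarchy, and Section 4 describes cuts by their sites. Section 5 gives the exact argument for two chains. Section 6 proves Theorem 1 and Corollary 2.

## 2 The Softly Truncated Weights

Fix an instance of Theorem 1, scale it so that $k=1$, and put
$$L=\ln(1/p),\qquad \varepsilon=\frac1{4L},\qquad \alpha=\left\lceil\frac{2(2+\eta)}{\eta}\right\rceil .$$
We assume $L\ge100$ and $2n^2p\le1$, since otherwise the claimed bound exceeds $1$ for large $K$.

The notation $\tilde O(\cdot)$ hides a factor $KL^K$, where $K$ depends only on $\eta$. We say *few* for $\tilde O(1)$. Note that $\ln n\le L$, so $\log n=\tilde O(1)$.

For $A\subseteq Z\subseteq V$, write $D_Z(A)=E(A,Z\setminus A)$. We use three standard facts.

- **Harris's inequality** [Har60, EPW67]. If each of several events is preserved when capacities decrease, then their intersection has probability at least the product of their probabilities.
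- **Posimodularity.** For nonnegative edge weights $y$, the function $f(A)=y(D_Z(A))$ satisfies $f(A\setminus B)+f(B\setminus A)\le f(A)+f(B)$.
- **Tree packing** [NW61, Tut61]. If every cut has weight at least $1$ under nonnegative weights $y$, then there is a random spanning tree $T$ with $\Pr[e\in T]\le2y(e)$ for all $e$.

**Lemma 1.** *Let $D\subseteq E$.*

*(i) If $D$ is a cut, then $\psi(D)\ge1$.*

*(ii) $\Pr[X(D)<1]\le(2p)^{\psi(D)}/p$.*

*(iii) If $\psi(D)\le\varepsilon$, then $\Pr[X(D)\le0.1]\ge1/2$.*

*Proof.* By independence, $\mathbb E[p^{X(D)}]=(2p)^{\psi(D)}$. For a cut, the left side is at most $\Pr[X(D)<1]+p\le2p$, which gives (i). Part (ii) is Markov's inequality. Part (iii) follows from
$$\exp(-1/4)=p^{\varepsilon}\le\mathbb E[p^{X(D)}]\le\Pr[X(D)\le0.1]+\exp(-10).\qquad\square$$

By (i), there is a random spanning tree $T$ with $\mathbb E|T\cap C|\le2\psi(C)$ for every cut $C$.

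**Lemma 2.** *The probability that some cut $C$ with $\psi(C)>\alpha$ fails is at most $3\cdot2^\alpha p$.*

*Proof.* Draw $T$, and mark each of its edges independently with probability $1/n$. The marked set equals $T\cap C$ for at most one cut $C$. For a given $C$, this happens with probability at least $\frac13\mathbb E[n^{-|T\cap C|}]\ge\frac13n^{-2\psi(C)}$, by Jensen's inequality. Hence
$$\sum_C n^{-2\psi(C)}\le3.\tag{1}$$
By Lemma 1(ii), a cut with $\psi(C)>\alpha$ fails with probability at most $p^{-1}(2n^2p)^\alpha n^{-2\psi(C)}$. Since $n^2p\le p^{\eta/(2+\eta)}$, we have $(n^2p)^\alpha\le p^2$. Now sum using (1). $\square$

*Remark 1.* Splitting at $\psi(C)=2$ shows that every cut fails with probability at most $4n^4p\cdot n^{-2\psi(C)}$. So (1) gives $\Pr[\lambda(X)<1]\le12n^4p$.

**Traces.** It remains to consider the family
$$\mathcal F=\{S\subseteq V:\psi(\delta(S))\le\alpha\}.$$
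A *trace* on $U\subseteq V$ is a set $S\cap U$ with $S\in\mathcal F$. We say that $S$ *splits* $U$ if $\emptyset\ne S\cap U\ne U$.

**Lemma 3.** *Let $U\subseteq V$ be nonempty.*

*(i) There are at most $4|U|^{8\alpha}$ traces on $U$.*

*(ii) If $\psi(\delta(U))\le4\alpha$, then the traces on $U$ can be partitioned into few classes so that $\psi(E(A\triangle B,V\setminus U))\le\varepsilon$ for all $A,B$ in the same class.*

*Proof.* (i) Choose one $S\in\mathcal F$ for each trace. Each satisfies $|T\cap\delta(S)|\le4\alpha$ with probability at least $1/2$, so some tree works for at least half of them. List $V$ in a depth-first order of this tree. The tree paths between consecutive vertices use each tree edge at most twice in total. For half of the traces, membership therefore changes at most $8\alpha$ times along the sublist $U$. At most $2|U|^{8\alpha}$ subsets of $U$ have this property.

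(ii) The quantity $\psi(E(A\triangle B,V\setminus U))$ is a pseudometric on traces. Take a maximal set of traces at pairwise distance greater than $\varepsilon/2$, and let $N$ be its size. Assigning each trace to a nearest member gives $N$ classes of diameter at most $\varepsilon$.

Suppose $N\ge2$. Draw $r=\lceil64\alpha L\ln N\rceil$ independent vertices $v\in U$, with probabilities proportional to $\psi(E(\{v\},V\setminus U))$. Two given members agree on the sample with probability at most $(1-\varepsilon/(8\alpha))^r\le N^{-2}$. Hence some sample distinguishes all the members, and (i) gives $N\le4r^{8\alpha}$. Since $(\ln N)^{8\alpha}=O(\sqrt N)$, it follows that $N=\tilde O(1)$. $\square$

## 3 A Hierarchy for the Near-Minimum Cuts

Put $s=26\alpha$.

**Lemma 4.** *There is a rooted tree of nonempty vertex sets, called nodes, with root $V$ and depth $O(\log n)$. The children of a node are disjoint proper subsets of it, which need not cover it. Every node $Z$ satisfies the following.*

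*(i) $\psi(\delta(Z))\le4\alpha$.*

*(ii) For every $S\in\mathcal F$, one of $S\cap Z$ and $Z\setminus S$ is contained in the union of at most $s$ children of $Z$.*

*Proof.* We construct the children of a node $Z$, starting with the root at depth $0$. For $v\in Z$, let $\mu(v)=1$ if $Z$ has even depth, and let $\mu(v)=\psi(E(\{v\},V\setminus Z))$ if $Z$ has odd depth. In both cases $\mu(Z)>0$. Let $f(A)=\psi(D_Z(A))$ and
$$\mathcal B=\{A\subseteq Z: A\ne\emptyset,\ \mu(A)\le\mu(Z)/2,\ f(A)\le\alpha\}.$$

The set $\bigcup\mathcal B$ can be partitioned into members of $\mathcal B$. To see this, take a cover by members of least total cardinality. If two members $A,B$ intersect, then by posimodularity we may assume $f(A\setminus B)\le\alpha$. Replacing $A$ by $A\setminus B$, or dropping it if this is empty, gives a smaller cover.

Among all such partitions, choose $Z_1,Z_2,\dots$ to minimize $\sum_i f(Z_i)$. These are the children of $Z$.

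Sizes halve every two levels, which bounds the depth. By induction, $\psi(\delta(Z))$ is at most $3\alpha$ at even depths and at most $4\alpha$ at odd depths, because $3\alpha+\alpha=4\alpha$ and $4\alpha/2+\alpha=3\alpha$. This proves (i).

For (ii), let $M$ be one of $S\cap Z$ and $Z\setminus S$ with $\mu(M)\le\mu(Z)/2$. It is empty or belongs to $\mathcal B$, so the children cover it. Call a child $Z_i$ that meets $M$ *ordinary* if
$$\psi(E(Z_i\cap M,Z_i\setminus M))<1/8\quad\text{and}\quad\psi(E(Z_i,V\setminus Z))<1/4.$$
At most $8\alpha+16\alpha$ children violate one of these conditions. For an ordinary child, Lemma 1(i) gives $f(Z_i\cap M)>3/4$. Therefore
$$f(Z_i\setminus M)=f(Z_i)-f(Z_i\cap M)+2\psi(E(Z_i\cap M,Z_i\setminus M))<f(Z_i)-1/2.$$

Obtain $M'$ from $M$ by removing, one at a time, all children $Z_i$ with $f(Z_i\setminus M)>f(Z_i)$. By posimodularity each removal decreases $f$, so $f(M')\le\alpha$.

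The nonempty sets among $M'$ and the sets $Z_i\setminus M'$ form another partition of $\bigcup\mathcal B$ into members of $\mathcal B$. If there are $j$ ordinary children, its value exceeds the minimum by at most $\alpha-j/2$. Hence $j\le2\alpha$, and $M$ meets at most $26\alpha$ children. $\square$

Nodes of equal depth are disjoint, so
$$\sum_{Z\text{ a node}}|Z|=\tilde O(n).\tag{2}$$

**Groups.** A node may have many children, so we record which of them interact. Put $\gamma=\varepsilon/(3s^2)$. For a node $Z$, let $\Gamma_Z$ be the graph whose vertices are the children of $Z$ and the *outside* $V\setminus Z$. Two of these sets are adjacent if the edges between them have $\psi$-weight at least $\gamma$. All degrees are at most $4\alpha/\gamma$. Thus only few vertices of $\Gamma_Z$ lie within distance $s$ of a given one.

**Definition 2.** *For $S\in\mathcal F$ and a node $Z$, fix a side $M\in\{S\cap Z,Z\setminus S\}$ as in Lemma 4(ii). A child is* active *if it meets $M$. A* group *of $S$ at $Z$ is the union of a connected component of the subgraph of $\Gamma_Z$ induced by the active children. A group $W$ is* detached *if none of its children is adjacent to the outside. For a detached group, put*
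$$D(W)=E(W\cap M,Z\setminus M)\subseteq\delta(S).$$

A group has at most $s$ children. Every child that $S$ splits is active.

## 4 Describing a Cut by Its Sites

**Definition 3.** *A trace $A$ on a node $Z$ is* $x$-rare *if $\Pr[X(D_Z(A))<x]\le2\sqrt p$. It is* common *if it is not $0.4$-rare.*

The traces $\emptyset$ and $Z$ are common. A *chain* is a family of sets that is totally ordered by inclusion.

**Lemma 5.** *For every node $Z$:*

*(i) only few traces on $Z$ are common;*

*(ii) the traces on $Z$ that are not $0.6$-rare are covered by few chains.*

*Proof.* Fix a class from Lemma 3(ii), and let $A,B$ be two of its traces that are not $x$-rare. By Lemma 1(iii) and Harris's inequality, the inequalities
$$X(D_Z(A))<x,\qquad X(D_Z(B))<x,\qquad X(E(A\triangle B,V\setminus Z))\le0.1\tag{3}$$
hold together with probability greater than $(2\sqrt p)^2/2=2p$.

(i) If the class has three common traces, then two of them satisfy $\emptyset\ne A\triangle B\ne V$. The three edge sets in (3) cover $\delta(A\triangle B)$. With $x=0.4$, this cut fails with probability greater than $2p$, a contradiction.

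(ii) Let $x=0.6$, and suppose that $A\setminus B$ and $B\setminus A$ are both nonempty. Under (3), posimodularity gives $X(D_Z(A\setminus B))<0.6$ or $X(D_Z(B\setminus A))<0.6$. Then one of the two fixed cuts $\delta(A\setminus B)$ and $\delta(B\setminus A)$ fails. That has probability at most $2p$, a contradiction. So each class contributes one chain. $\square$

We fix these chains for every node.

**Definition 4.** *A node $Z$ is a* rare node *of $S\in\mathcal F$ if $S\cap Z$ is $0.4$-rare. A* site *of $S$ is a vertex set that is a rare node or a detached group of $S$.*

Any two sites of $S$ are nested or disjoint. So the inclusion-minimal sites are pairwise disjoint, and every site contains one of them.

A *pin* is a node or a single vertex. A collection of pins *holds* $S$ in a node $U$ if every site of $S$ contained in $U$ meets a pin.

**Lemma 6.** *Fix a node $U$ and at most three pins, with union $P$. Over all $S\in\mathcal F$ that these pins hold in $U$, the set $(S\cap U)\setminus P$ takes only few values.*

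*Proof.* This is trivial if $U$ lies inside a pin. If $U\cap P=\emptyset$, then $U$ is not a site, and Lemma 5(i) applies.

Otherwise, let $\mathcal N$ be the set of nodes $Z\subseteq U$ that meet $P$ but lie inside no pin. Then $U\in\mathcal N$. A pin that meets $Z\in\mathcal N$ is contained in $Z$ and meets at most one child of $Z$. In particular, $|\mathcal N|=O(\log n)$.

For $Z\in\mathcal N$, call a child *close* if it is within distance $s$ in $\Gamma_Z$ of the outside or of a child that meets $P$. There are few close children. A group at $Z$ is either adjacent to the outside, or is a site and meets $P$. So every active child is close. Consequently, $S$ does not split the *bulk* of $Z$, by which we mean $Z$ minus its close children.

Let $Y$ be a close child disjoint from $P$. It is not a site, so $S\cap Y$ is one of the $N=\tilde O(1)$ common traces on $Y$. Partition $Y$ into *atoms*, where two vertices lie in the same atom if no common trace separates them. The cut around each atom has $\psi$-weight at least $1$. These weights sum to at most $2\alpha N+4\alpha$. So there are few atoms, and $S$ splits none of them.

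For $v\in U\setminus P$, consider the deepest node of $\mathcal N$ containing $v$. Then $v$ lies in its bulk, or in a close child disjoint from $P$. Thus few bulks and atoms cover $U\setminus P$, and they do not depend on $S$. Choose a vertex from each nonempty one. The trace of $S$ on the chosen vertices determines $(S\cap U)\setminus P$, and Lemma 3(i) finishes the proof. $\square$

## 5 Cuts Along Two Chains

This section does not use $\psi$. Call an edge set $R$ *strong* if $\Pr[X(R)<1/2]\le\sqrt p$. Supersets of strong sets are strong.

Let $Z,Z'$ be disjoint nonempty vertex sets, and let $S_0\subseteq V\setminus(Z\cup Z')$. Given chains $A_0\subsetneq\dots\subsetneq A_r\subseteq Z$ and $B_0\subsetneq\dots\subsetneq B_t\subseteq Z'$, write
$$S(i,j)=S_0\cup A_i\cup B_j.$$

**Lemma 7.** *There are at most $2(r+1)$ triples $(i,J,R)$, where $J$ is an interval of $\{0,\dots,t\}$ and $R$ is strong, with the following properties.*

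*(i) Every edge of $R$ has an endpoint in $A_r\setminus A_0$, and $R\subseteq\delta(S(i,j))$ for all $j\in J$.*

*(ii) For each $j$, all but at most one index $i$ have a triple $(i,J,R)$ with $j\in J$.*

*Proof.* Consider two subsets of $\delta(S(i,j))$:
$$R^+(i,j)=E(A_r\setminus A_i,\,S(i,j)),\qquad R^-(i,j)=E(A_i\setminus A_0,\,V\setminus S(i,j)).$$
The first grows with $j$, and the second shrinks with $j$.

For each $i$, take the least $j$ for which $R^+(i,j)$ is strong, and form the triple $(i,[j,t],R^+(i,j))$. Also take the greatest $j$ for which $R^-(i,j)$ is strong, and form $(i,[0,j],R^-(i,j))$. Omit a triple if there is no such $j$. Then (i) holds.

Suppose that $i<i'$ both lack a triple for $j$. Then neither $R^+(i,j)$ nor $R^-(i',j)$ is strong. An edge leaving $A_{i'}\setminus A_i$ ends in $S(i,j)$ or in $V\setminus S(i',j)$, so
$$\delta(A_{i'}\setminus A_i)\subseteq R^+(i,j)\cup R^-(i',j).$$
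By Harris's inequality this cut fails with probability greater than $p$, a contradiction. $\square$

Applying Lemma 7 to each chain separately would give two strong sets in most cuts, but they could share edges between $Z$ and $Z'$. The next lemma makes them disjoint.

**Lemma 8.** *There are $O((r+t+2)\log n)$* exceptional *pairs $(i,j)$ and a list of $O((r+t+2)\log n)$ strong sets with the following properties. Every edge of a listed set has an endpoint in $Z\cup Z'$. If $(i,j)$ is not exceptional, then $\delta(S(i,j))$ contains two disjoint listed sets.*

*Proof.* Apply Lemma 7 and list its strong sets. Declare the at most $t+1$ pairs without a triple exceptional.

Obtain the *dyadic intervals* by repeatedly halving $\{0,\dots,t\}$. Their total size is $O((t+1)\log n)$, and every interval is a union of $O(\log n)$ of them. Split the triples accordingly, so that there are $O((r+1)\log n)$ triples and each has a dyadic interval.

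For every dyadic interval $J=[a,a']$, apply Lemma 7 again with the roles exchanged, to the subchain $B_a\subsetneq\dots\subsetneq B_{a'}$ and the whole chain $(A_i)$. List the at most $2|J|$ resulting strong sets. Each of their edges has an endpoint in $B_{a'}\setminus B_a$. For each $i$, there is at most one $j\in J$ such that $\delta(S(i,j))$ contains none of them. For each triple $(i,J,R)$ of the first application, declare this pair exceptional. Both counts are as claimed.

Let $(i,j)$ be any other pair. It has a triple $(i,J,R)$ with $j\in J=[a,a']$, and $\delta(S(i,j))$ also contains a set $R'$ listed for $J$. An edge of $R\cap R'$ would join $Z$ to $B_{a'}\setminus B_a$. It would then lie in exactly one of $\delta(S(i,a))$ and $\delta(S(i,a'))$. But $R$ is contained in both, so $R\cap R'=\emptyset$. $\square$

## 6 Bounding the Failure Probability

**Proof Outline.** We first exclude three events of probability $\tilde O(n^2p)$. Outside them, a failing cut has exactly three minimal sites. We then cover these cuts by families of the kind treated in Section 5.

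**Three unlikely events.** Let $Z$ be a node. Call $(Z,A)$ a *simple pair* if $A=S\cap Z$ for some $S\in\mathcal F$ that has exactly one minimal site contained in $Z$. One vertex of that site holds $S$ in $Z$. By Lemma 6 and (2), there are $\tilde O(n)$ simple pairs.

A simple pair *occurs* if, for some $x\in\{0.4,0.6\}$, the trace $A$ is $x$-rare and $X(D_Z(A))<x$. This has probability at most $2\sqrt p$, and it depends only on edges inside $Z$.

**Lemma 9.** *Each of the following events has probability $\tilde O(n^2p)$.*

- *$\mathcal E_1$: a cut $\delta(S)$ fails, where $S\in\mathcal F$ has at most two minimal sites.*
- *$\mathcal E_2$: two simple pairs on disjoint nodes both occur.*
- *$\mathcal E_3$: some $S\in\mathcal F$ has a detached group $W$ that contains at most two minimal sites of $S$ and satisfies $X(D(W))<0.6$.*

*Proof.* A set $S$ as in $\mathcal E_1$ is held in $V$ by two vertices. By Lemma 6 there are $\tilde O(n^2)$ such sets. For $\mathcal E_2$, there are $\tilde O(n^2)$ choices of the two pairs, and by independence each has probability at most $4p$.

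For $\mathcal E_3$, let $W$ be a group at $Z$, let $M$ be the side from Definition 2, and put $Q=W\cap M$. We first count the possible triples $(Z,W,Q)$.

Choose vertices $v,v'\in W$, possibly equal, that meet all minimal sites in $W$. Given $v$, there are $O(\log n)$ choices of $Z$. There are few choices of $W$, since it consists of at most $s$ children, all within distance $s$ of the child containing $v$. The pins $v,v'$ hold $S$ in each of these children. So Lemma 6 leaves few choices of $S\cap W$, and $Q$ is $S\cap W$ or $W\setminus S$. In total there are $\tilde O(n^2)$ triples.

Fix a triple. Call a child $Y$ of $Z$ *remote* if it is not in $W$ and is adjacent to no child of $W$. Give it the weight $\psi(E(Q,Y))$, which is less than $s\gamma$. These weights sum to at most $\psi(\delta(W))\le4\alpha s$. So we can pack the remote children greedily into at most $4\alpha/\gamma+1$ bins, each of weight at most $2s\gamma$.

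There are few ways to choose at most $s$ bins. For each choice, let $O$ be the set of edges from $Q$ to the chosen bins or to $V\setminus Z$. Since $W$ is detached, $\psi(O)\le2s^2\gamma+s\gamma\le\varepsilon$. Lemma 1(iii) and independence give
$$\tfrac12\Pr[X(\delta(Q)\setminus O)<0.6]\le\Pr[X(\delta(Q))<1]\le p.$$

For any $S$ giving this triple, the active children outside $W$ are remote, and there are at most $s$ of them. Choosing their bins gives $\delta(Q)\setminus O\subseteq D(W)$. Thus $\mathcal E_3$ is covered by $\tilde O(n^2)$ events, each of probability at most $2p$. $\square$

**The remaining cuts.** Call $(S,W_1,W_2,W_3)$ *critical* if the following hold:

- $S\in\mathcal F$ has exactly three minimal sites $W_1,W_2,W_3$, and all three are rare nodes;
- every detached group of $S$ contains $W_2\cup W_3$.

For a critical tuple and $i\in\{2,3\}$, let $Z_i$ be the largest node that contains $W_i$ and is disjoint from the other two minimal sites. The nodes $W_1,Z_2,Z_3$ are pairwise disjoint.

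**Lemma 10.** *Suppose that none of $\mathcal E_1,\mathcal E_2,\mathcal E_3$ holds, and that a cut $\delta(S)$ with $S\in\mathcal F$ fails. Then there is a critical tuple $(S,W_1,W_2,W_3)$ such that $X(D_{W_1}(S\cap W_1))<0.4$ and neither $S\cap Z_2$ nor $S\cap Z_3$ is $0.6$-rare.*

*Proof.* Since $\mathcal E_1$ does not hold, $S$ has at least three minimal sites. Assign a subset of $\delta(S)$ to each minimal site $W$. Use $D_W(S\cap W)$ if $W$ is a rare node, and $D(W)$ otherwise.

These edge sets are pairwise disjoint. Every edge assigned to $W$ has an endpoint in $W$, and both endpoints if $W$ is a rare node. So we only need to check two groups $W,W'$, at nodes $Z,Z'$. If the nodes are disjoint, the claim is clear. If $Z=Z'$, an assigned edge has exactly one endpoint in $M$, and this endpoint identifies its group. If $Z'\subsetneq Z$, the child of $Z$ containing $Z'$ contains $W'$ and so is not part of $W$. Then no edge of $D(W')$ has an endpoint in $W$.

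Call a minimal site *light* if its assigned edges have capacity below $0.4$. Since $\mathcal E_3$ does not hold, a minimal site that is not a rare node has assigned capacity at least $0.6$. A light site is therefore a rare node, and it gives a simple pair that occurs. Since $\mathcal E_2$ does not hold, at most one minimal site is light.

The total assigned capacity is below $1$. It follows that exactly two minimal sites $W_2,W_3$ are not light, that both are rare nodes, and that there is exactly one further minimal site $W_1$, which is light.

Suppose that a detached group $W$ does not contain $W_i$ for some $i\in\{2,3\}$. Then $W$ is disjoint from $W_i$ and contains at most two minimal sites. The set $D(W)$ avoids the edges assigned to $W_i$, so $X(D(W))<0.6$. This would give $\mathcal E_3$. Hence the tuple is critical.

Finally, $(Z_2,S\cap Z_2)$ is a simple pair. Its edges avoid those assigned to $W_3$, so $X(D_{Z_2}(S\cap Z_2))<0.6$. If $S\cap Z_2$ were $0.6$-rare, this pair would occur together with $(W_1,S\cap W_1)$, giving $\mathcal E_2$. The same argument applies to $Z_3$. $\square$

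A *frame* is a tuple $(W_1,Z_2,Z_3,S_0,\mathcal C_2,\mathcal C_3)$. Here $W_1,Z_2,Z_3$ and $S_0=S\setminus(Z_2\cup Z_3)$ come from some critical tuple, and $\mathcal C_i$ is one of the chains fixed for $Z_i$ after Lemma 5. The set of frames does not depend on the outcome of $X$.

**Lemma 11.** *The sum of $|Z_2|+|Z_3|$ over all frames is $\tilde O(n^2)$.*

*Proof.* We show that only few frames have a given $W_1$ and $Z_2$.

Let $Y$ be the parent of $Z_3$. By the maximality of $Z_3$, the node $Y$ contains $W_1$ or $W_2$. In the second case it properly contains $Z_2$. So there are $O(\log n)$ choices of $Y$.

The set $S$ splits its rare node $W_3$, so $Z_3$ is an active child of $Y$. Its group is either adjacent to the outside, or is detached and contains $W_2$. Thus $Z_3$ lies within distance $s$ in $\Gamma_Y$ of the outside or of the child containing $Z_2$. This leaves few choices of $Z_3$.

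The nodes $Z_2,Z_3$ and one fixed vertex of $W_1$ hold $S$ in $V$. By Lemma 6, and with two choices for the side of that vertex, there are few choices of $S_0$. There are also few choices of the chains.

By (2), there are $\tilde O(n)$ nodes $W_1$, and the sizes of all nodes $Z_2$ sum to $\tilde O(n)$. So the sum of $|Z_2|$ over all frames is $\tilde O(n^2)$. The sum of $|Z_3|$ is bounded symmetrically. $\square$

**Finishing the proof.**

*Proof of Theorem 1.* Apply Lemma 8 to the set $S_0$ and the two chains of each frame. Associate the following events with the frame.

1. For each exceptional pair $(i,j)$, the event that $\delta(S(i,j))$ fails. This is a cut, because $S_0$ splits $W_1$. So the event has probability at most $p$.
2. For each listed strong set $R$, the event that $X(R)<1/2$ and $X(D_{W_1}(S_0\cap W_1))<0.4$. No edge of $R$ lies inside $W_1$, and the trace $S_0\cap W_1$ is $0.4$-rare. So the event has probability at most $\sqrt p\cdot2\sqrt p=2p$.

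A chain in $Z_i$ has at most $|Z_i|+1$ members. By Lemmas 8 and 11, there are $\tilde O(n^2)$ of these events in total. Their union $\mathcal E_4$ has probability $\tilde O(n^2p)$.

Suppose that a cut $\delta(S)$ with $S\in\mathcal F$ fails and that none of $\mathcal E_1,\mathcal E_2,\mathcal E_3$ holds. By Lemma 10, $S=S(i,j)$ in some frame, and $X(D_{W_1}(S_0\cap W_1))<0.4$. If $(i,j)$ is exceptional, an event of the first kind holds. Otherwise $\delta(S)$ contains two disjoint listed sets. One of them has capacity below $1/2$, so an event of the second kind holds.

Together with Lemmas 2 and 9, this gives
$$\Pr[\lambda(X)<1]\le3\cdot2^\alpha p+\sum_{i=1}^4\Pr[\mathcal E_i]=\tilde O(n^2p).\qquad\square$$

*Proof of Corollary 2.* Put $h=m+1$ and $\rho=h^{-(b+4)}$. Since $b\ge1$, the graph is connected, so $h\ge n$. Delete each edge $e$ independently with probability $\rho^{c(e)}$. Let $X_e=0$ if $e$ is deleted, and $X_e=w(e)$ otherwise.

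At most $h^j$ edge sets have cost $j$. Hence every cut fails with probability at most
$$N^*\rho^b+\sum_{j>b}(h\rho)^j\le2N^*\rho^b=:p.$$
As $1\le N^*\le h^b$, we have $p\le2h^{-4}\le n^{-3}$ and $\ln(1/p)\le b(b+4)\ln h$. On the other hand,
$$\Pr[\lambda(X)<k]\ge N\rho^b(1-\rho)^m\ge N\rho^b/2.$$
Theorem 1 with $\eta=1$ now gives $N\le4Kn^2\big(b(b+4)\ln h\big)^KN^*$. $\square$
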